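# Adaptive $L_p$ ($0<p<1$) Regularization: Worst-Case Stability and the Cost of Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** One number describes both how much an adaptive $L_p$ estimator amplifies a small perturbation of the response, with its weights held fixed, and how many reweighted $L_1$ rounds it needs per digit of accuracy. We determine the worst-case growth of this number over global minimizers with at most $k$ nonzero coefficients whose correlation matrix has smallest eigenvalue at least $\tau$. It is bounded exactly when $\tau>p/2$. For $\tau<p/2$ it has order $k^{(1+p)/(3+p)}$ without adaptive weights, but is exponential in $k$ with weights from marginal regression. At $\tau=p/2$ the two orders are $\exp\Theta(\sqrt{\log k})$ and $k$.

**Keywords:** Adaptive $L_p$ regularization · Stability · Reweighted $L_1$ algorithm · Marginal regression · Phase transition

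## 1 Introduction

A sparse estimator should be computable and should not overreact to the data. When it minimizes a nonconvex criterion, two local requirements are natural:

- a small change in the response causes a comparably small change in the fit, and
- the algorithm, once close to the estimator, approaches it at a good rate.

Consider the model $y=X\beta+\epsilon$ with $X\in R^{n\times l}$, where $l$ may exceed $n$. The adaptive $L_p$ estimator of He, Lu and Chen [2] is a global minimizer of
$$U(\beta)=\|y-X\beta\|^2+\lambda\sum_{j=1}^l\omega_j|\beta_j|^p,\qquad 0<p<1.$$
Shi, He, Wu, Jin and Lu [1] studied it for $l\gg n$, using the marginal weights of [3],
$$\omega_j=|\tilde\beta_j|^{-\gamma},\qquad \tilde\beta=X^\top y/n. \tag{1.1}$$
They motivate the weights by the instability of the non-adaptive estimator ($\gamma=0$), and they report that computation by a series of adaptive Lasso problems is fast. This raises a question. *How unstable can the estimator be, how slowly can that series converge, and do the weights improve the worst case?*

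Both requirements depend on the Hessian of $U$ restricted to the selected variables. Chen, Xu and Ye [6] showed that it is positive semidefinite at local minimizers. The closest earlier result is by Hu, Li, Meng and Yang [7, Theorem 3.2], who used a fourth derivative to show that it is positive definite at every nonzero local minimizer. Local convergence rates with problem-dependent constants are given in [7, 8]. Sufficient conditions of the form "normalized smallest eigenvalue greater than $p/2$" appear in the analysis of thresholding algorithms by Zeng, Lin and Xu [9]. We know of no uniform bound outside that range, and of no result showing that the range is necessary. For merely local minimizers no uniform bound exists, even with one covariate.

In this paper we answer the question for global minimizers. We define an amplification factor $\kappa$. It is the local Lipschitz constant of the fit, and $1-1/\kappa$ is the local convergence factor of the reweighted $L_1$ algorithm. Table 1 gives its worst case. For $\tau\le p/2$, marginal weights make the worst case strictly worse.

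**Table 1.** Worst-case amplification as $k\to\infty$.

| | $p/2<\tau<1$ | $\tau=p/2$ | $0<\tau<p/2$ |
|---|---|---|---|
| Non-adaptive, $\gamma=0$ | $\to\dfrac{2\tau}{2\tau-p}$ | $e^{\Theta(\sqrt{\log k})}$ | $\Theta\big(k^{(1+p)/(3+p)}\big)$ |
| Marginal weights, any $\gamma>0$ | $\to\dfrac{2\tau}{2\tau-p}$ | $\Theta(k)$ | $e^{\Theta(k)}$ |

## 2 Preliminaries

The data are centered, and $\Sigma=X^\top X/n$ has unit diagonal. A covariate with infinite weight is discarded. In Sects. 2 and 3, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$. Put
$$q=\frac{p(1-p)}2,\qquad g=1-p-q,\qquad z=3+p,\qquad \alpha=\frac{1+p}{3+p},$$
so that $q/(q+g)=p/2$. Define
$$\phi(v)=1+pv-|1+v|^p,\qquad \psi(v)=\phi(v)-qv^2,\qquad \chi(v)=\tfrac12[\psi(v)+\psi(-v)],$$
$$W(s)=\min(s^2,s^4),\qquad V(s)=|s|^z\int_0^{|s|}\chi(t)t^{-z-1}dt.$$
Near zero, $\psi(s)=O(|s|^3)$ and $\psi'(s)=O(s^2)$.

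**Lemma 2.1.** (i) *We have $-\frac p2v^2\le\phi(v)\le(1-p)v^2$. Hence $\psi(v)\le gv^2$ and $\chi(v)\ge-v^2$. For $s>-1$ and all $v$,*
$$\psi(v)\le\psi(s)+\psi'(s)(v-s)+[(1-p)(1+s)^{p-2}-q](v-s)^2. \tag{2.1}$$
(ii) *The function $\chi$ increases on $[0,1]$, where $\chi(v)\asymp v^4$, and decreases on $[1,\infty)$. Also $|\chi|\lesssim W$.*

(iii) *$V\asymp W$.*

*Proof.* (i) Let $x=1+v$. The lower bound is the tangent inequality $|x|^p\le1+\frac p2(x^2-1)$, as in the local quadratic approximation of [10]. The upper bound says that $|x|^p\ge(2-p)x-(1-p)x^2$. This is clear for $x\le0$, and for $x>0$ it is the tangent inequality for $x^{p-1}$ at $1$. Inequality (2.1) follows from the identity
$$\phi(v)-\phi(s)-\phi'(s)(v-s)=(1+s)^p\phi\Big(\frac{v-s}{1+s}\Big).$$

(ii) We have $\chi(v)=1-qv^2-\frac12(|1+v|^p+|1-v|^p)$. On $[0,1]$ this equals $\sum_{i\ge2}|\binom p{2i}|v^{2i}$. These two formulas give all the claims.

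(iii) For $R>1$, the substitution $t=1/x$ gives
$$\int_{1/R}^\infty\chi(t)t^{-z-1}dt=\frac{R^{3+p}}{3+p}-\frac{qR^{1+p}}{1+p}-\frac12\int_{1-R}^{1+R}(w-1)^2|w|^pdw.$$
The last integral is a linear combination of $(R\pm1)^{p+i}$, $i=1,2,3$. So the right side is $R^{3+p}$ times a convergent power series in $1/R$. The left side has a finite limit as $R\to\infty$, because $z<4$. Since $3+p$ is not an integer, the limit is zero:
$$\int_0^\infty\chi(t)t^{-z-1}dt=0. \tag{2.2}$$
By (ii), $\chi$ changes sign once on $(0,\infty)$, from positive to negative. Hence $V(s)>0$ for $s\ne0$. Near zero $V(s)\asymp s^4$, and (2.2) gives $V(s)\sim qs^2/(z-2)$ at infinity. ∎

Identity (2.2) is the source of the exponent $\alpha$.

Let $\hat\beta\ne0$ be a global minimizer of $U$ with support $S$. For $i,j\in S$ set
$$c_j=\lambda\omega_j|\hat\beta_j|^p/n,\qquad A_{ij}=\hat\beta_i\Sigma_{ij}\hat\beta_j,\qquad B_{ij}=A_{ij}/\sqrt{c_ic_j}.$$
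Stationarity on $S$ reads
$$(X^\top y/n)_j=(\Sigma\hat\beta)_j+pc_j/(2\hat\beta_j). \tag{2.3}$$
For $\beta$ supported on $S$, write $\beta_j=\hat\beta_j(1+v_j)$. Then (2.3) gives $U(\beta)-U(\hat\beta)=nG(v)$, where
$$G(v)=v^\top Av-\sum_jc_j\phi(v_j).$$
Thus $G\ge0$. Setting one coordinate of $v$ to $-1$ and the others to zero gives
$$B_{jj}=\frac{n|\hat\beta_j|^{2-p}}{\lambda\omega_j}\ge1-p. \tag{2.4}$$

**Lemma 2.2.** *Conversely, let a $k\times k$ matrix $A\succ0$ and numbers $c_j>0$ satisfy $G\ge0$. Then they arise from a problem with $l=k$, $\lambda=n$, weights $\omega_j=c_jA_{jj}^{-p/2}$ and global minimizer $\hat\beta_j=A_{jj}^{1/2}$. The minimizer is unique if $G(v)>0$ for $v\neq0$.*

*Proof.* Take $n>k$ and a centered $X$ with $\Sigma_{ij}=A_{ij}/(\hat\beta_i\hat\beta_j)$. Choose $y$ in its column space so that (2.3) holds. ∎

**Definition 2.3** (*Amplification Factor*). Let $q+\delta$ be the smallest eigenvalue of $B$. The amplification factor of $\hat\beta$ is $\kappa=1+q/\delta$.

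We have $\delta>0$ by the theorem of [7] quoted above. The proof of Theorem 3.2(a) also shows this.

One round of the reweighted $L_1$ algorithm [4, 5] replaces $\beta$ by
$$\mathcal T\beta=\arg\min_b\Big\{\|y-Xb\|^2+\lambda p\sum_j\omega_j|\beta_j|^{p-1}|b_j|\Big\},$$
where zero coordinates are kept at zero.

**Proposition 2.4.** (i) *For every $r\ge1$, with $\beta$ supported on $S$,*
$$\limsup_{\beta\to\hat\beta}\frac{\|X(\mathcal T^r\beta-\hat\beta)\|}{\|X(\beta-\hat\beta)\|}=(1-1/\kappa)^r.$$
(ii) *If the minimizer is unique and the weights are held fixed, then $y\mapsto X\hat\beta$ is differentiable at $y$, and its derivative has norm $\kappa$.*

*Proof.* (i) Near $v=0$, the map $\mathcal T$ is $v\mapsto\frac p2A^{-1}\big(c_j[1-(1+v_j)^{p-1}]\big)_j$. Its derivative $qA^{-1}\mathrm{diag}(c_j)$ is self-adjoint for the inner product defined by $A$, and it has the eigenvalues of $qB^{-1}$. The largest is $q/(q+\delta)=1-1/\kappa$.

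(ii) By compactness, minimizers for nearby responses are close to $\hat\beta$. By (2.4) they have support $S$. Apply the implicit function theorem to (2.3). The derivative of the fit is symmetric, and its nonzero eigenvalues are those of $B(B-qI)^{-1}$. ∎

**Definition 2.5** (*Worst Case*). $\mathcal K_\gamma(k,\tau)$ is the supremum of $\kappa$ over all $n,l,X,y,\lambda$ and all global minimizers for the weights (1.1) such that $1\le|S|\le k$ and $\Sigma_S\succeq\tau I$. For $\gamma=0$ all weights equal one.

## 3 Methods

We first state the main result.

**Theorem 3.1.** *Fix $0<p<1$, $0<\tau<1$ and $\gamma>0$. As $k\to\infty$, the quantities $\mathcal K_0(k,\tau)$ and $\mathcal K_\gamma(k,\tau)$ behave as in Table 1. The lower bounds hold for problems with a unique global minimizer and with all eigenvalues of $\Sigma$ in $[\tau,1/\tau]$.*

The lower bounds are proved in Sect. 4. The upper bounds follow from the next theorem, which allows arbitrary weights.

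**Theorem 3.2.** *Let $k\ge2$, and let $\hat\beta$ be a global minimizer with $1\le|S|\le k$ and $\Sigma_S\succeq\tau I$, where $\tau>0$. Put $\Omega=\max_S\omega_j/\min_S\omega_j$ and $c_*=\min_Sc_j$. There is a constant $C=C(p)$ such that:*

(a) *$\kappa\le C^k$.*

(b) *If $\tau>p/2$, then $\kappa\le2\tau/(2\tau-p)$. If $\tau=p/2$, then $\kappa\le Ck$.*

(c) *$\kappa\le C\big(\sum_Sc_j/c_*\big)^\alpha$ and $\kappa\le C\big(k\,\Omega^{2/(2-p)}\tau^{-p/(2-p)}\big)^\alpha$.*

(d) *If $\tau=p/2$ and $\Omega=1$, then $\kappa\le\exp(C\sqrt{\log k})$.*

The first half of (b) is the elementary case, and is the counterpart of the condition in [9].

*Proof.* Let $e$ be a unit eigenvector of $B$ for $q+\delta$. Put $u_j=e_j/\sqrt{c_j}$ and $\bar u=\max|u_j|$. Averaging $G(tu)\ge0$ and $G(-tu)\ge0$ gives
$$\sum_jc_j\chi(tu_j)\le\delta t^2\qquad\text{for all }t. \tag{3.1}$$
Since $B$ is a diagonal rescaling of $\Sigma_S$, we also have
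$$q+\delta\ge\tau\sum_jB_{jj}e_j^2. \tag{3.2}$$
With (2.4) this gives $\delta\ge(1-p)(\tau-p/2)$, which is the first half of (b). For the remaining claims we may assume $\delta\le g/2$. Then $q+\delta+p/2\le1$.

(a) Order the nonzero $|u_j|$ decreasingly and take $t=1/|u_i|$ in (3.1). Terms with $j>i$ are nonnegative, and each term with $j<i$ is at least $-t^2e_j^2$. Hence
$$\chi(1)e_i^2\le\delta+\sum_{j<i}e_j^2.$$
The case $i=1$ shows that $\delta>0$. Induction gives $\delta+1\le(1+1/\chi(1))^k\delta$.

(b) Let $H=B+\frac p2I$ and $h=1-p/2$. If $v_j=-1$, then $G(v)\ge0$ and Lemma 2.1(i) give
$$v^\top Av+\frac p2\sum_ic_iv_i^2\ge hc_j.$$
The minimum of the left side over the other coordinates is $c_j/(H^{-1})_{jj}$. Therefore
$$(H^{-1})_{jj}\le1/h. \tag{3.3}$$
By the spectral theorem,
$$H-2hI+h^2H^{-1}=(H-hI)^2H^{-1}\succeq\frac{(g-\delta)^2}{q+\delta+p/2}\,ee^\top\succeq\frac{g^2}4ee^\top.$$
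Its diagonal entries and (3.3) give $B_{jj}\ge1-p+g^2e_j^2/4$. For $\tau=p/2$, inequality (3.2) now yields
$$\delta\ge\frac{pg^2}8\sum_je_j^4\ge\frac{pg^2}{8k}.$$

(c) Take $t=1/\bar u$ in (3.1). Since $\chi\asymp V$ on $[-1,1]$,
$$\sum_jc_jV(u_j/\bar u)\lesssim\delta\bar u^{-2},\qquad c_*\bar u^2\lesssim\delta. \tag{3.4}$$
For $T\ge1/\bar u$, integrate (3.1) against $t^{-z-1}dt$ over $[1/\bar u,T]$. This gives
$$T^{-z}\sum_jc_jV(Tu_j)\le\bar u^z\sum_jc_jV(u_j/\bar u)+\frac{\delta\bar u^{z-2}}{z-2}\lesssim\delta\bar u^{z-2}.$$
Because $V\asymp W$, we obtain
$$\sum_je_j^2\min(1,T^2u_j^2)\lesssim\delta(T\bar u)^{1+p}. \tag{3.5}$$

Let $E\subset S$ satisfy $\sum_Ee_j^2\ge1/2$, and set $T^2=4\sum_Ec_j$. Then $T^2\bar u^2\ge2$. The indices in $E$ with $|u_j|<1/T$ contribute at most $1/4$ to $\sum e_j^2$, so
$$\sum_{|u_j|\ge1/T}e_j^2\ge1/4. \tag{3.6}$$
Combining (3.4)–(3.6) gives $1\lesssim\delta(\delta T^2/c_*)^{(1+p)/2}$, that is,
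$$1/\delta\lesssim(T^2/c_*)^\alpha.$$
The choice $E=S$ proves the first bound.

By (3.2) and Markov's inequality, we may also take $E=\{j:B_{jj}\le2/\tau\}$. Since $c_j=(\lambda\omega_j/n)^{2/(2-p)}B_{jj}^{p/(2-p)}$, inequality (2.4) then gives
$$T^2/c_*\lesssim k\,\Omega^{2/(2-p)}\tau^{-p/(2-p)}. \tag{3.7}$$
This proves the second bound.

(d) Put $\eta_j=B_{jj}-(1-p)\ge0$. By (3.2), $\sum\eta_je_j^2\le2\delta/p$. Define
$$F(x)=\delta+\sum_{|u_j|>x}e_j^2.$$
Fix $x>0$ and $0<\theta\le1$, and let $s=\pm u/x$. We test $G\ge0$ on a random vector $v$ with independent coordinates and mean $s$. If $-1\le s_j<-\theta$, let $v_j=-1$ with probability $|s_j|$ and $v_j=0$ otherwise. For all other $j$, let $v_j=s_j$. Then $\mathbb EG(v)\ge0$ says that
$$\delta/x^2\ge\sum_jc_j\big[\mathbb E\phi(v_j)-B_{jj}\mathrm{Var}(v_j)-qs_j^2\big].$$

For a randomized coordinate the bracket is at least $gs_j^2-\eta_j|s_j|\ge(g-\eta_j/\theta)s_j^2$. For the opposite sign of $s$, the same coordinate has bracket at least $-qs_j^2$, because $\phi\ge0$ on $[0,\infty)$.

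Average over the two signs. A coordinate that is never randomized contributes $c_j\chi(u_j/x)$. This is nonnegative if $|u_j|\le\theta x$, and at least $-e_j^2/x^2$ if $|u_j|>x$. Since $g-q=(1-p)^2$, we get
$$\tfrac12(1-p)^2[F(\theta x)-F(x)]\le F(x)+\delta/(p\theta).$$
Thus $F(\theta x)\le D\max\{F(x),\delta/\theta\}$ for some $D=D(p)>1$. Starting from $F(\bar u)=\delta$ and taking $\theta=1,D^{-1},D^{-2},\dots$ in turn gives
$$F\big(D^{-r(r-1)/2}\bar u\big)\le D^r\delta.$$
By (3.4) and (3.7), $(T\bar u)^2\lesssim k$. So the argument of $F$ is below $1/T$ for some $r=O(\sqrt{\log k})$. Then (3.6) gives $D^r\delta\ge1/4$. ∎

Inequality (3.3) also settles a point in the tuning procedure of [1], where a trace stands in for the number of nonzero coefficients. Let $\Lambda=\frac{\lambda p}2\mathrm{diag}(\omega_j|\hat\beta_j|^{p-2})_{j\in S}$, so that $\hat\beta_S=(X_S^\top X_S+\Lambda)^{-1}X_S^\top y$.

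**Corollary 3.3.** *At every nonzero global minimizer, for any design and weights, the trace $P=\mathrm{tr}\,X_S(X_S^\top X_S+\Lambda)^{-1}X_S^\top$ satisfies*
$$\frac{2-2p}{2-p}|S|\le P<|S|.$$
*Both constants are best possible.*

*Proof.* We have $P=|S|-\frac p2\mathrm{tr}H^{-1}$, so (3.3) gives the bounds. For sharpness, apply Lemma 2.2 with $B=bI$ and $b=1-p$ or $b\to\infty$. ∎

## 4 Results

In this section we construct the examples that complete the proof of Theorem 3.1. Most use a diagonal matrix minus a matrix of rank one. As in mean-field models, an auxiliary scalar then decouples the coordinates. For $m>g$ define
$$\psi_m(s)=\sup_v\{\psi(v)-m(v-s)^2\},\qquad \chi_m(s)=\tfrac12[\psi_m(s)+\psi_m(-s)].$$
Constants may now depend also on $\tau$ and on a fixed number $m_*>g$.

**Lemma 4.1.** (i) *$\psi_m(s)\le\frac{gm}{m-g}s^2$.*

(ii) *$\psi_m(s)\le-\frac{qm}{q+m}s^2+O(1+|s|)$.*

(iii) *$\psi_m(s)\le\psi(s)+O(m^{-p/2})W(s)$, uniformly for $m\ge m_*$.*

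*Proof.* For (i) and (ii), use $\psi(v)\le gv^2$ and $\psi(v)\le1+pv-qv^2$ respectively, and maximize the quadratic.

For (iii), choose $s_0\in(0,1/2)$ and $m'<m_*$ so that the square bracket in (2.1) is at most $m'$ when $|s|\le s_0$. For such $s$,
$$\psi_m(s)-\psi(s)\le\frac{\psi'(s)^2}{4(m-m')}\lesssim\frac{s^4}m.$$
For $|s|>s_0$, use $\psi(s+h)-\psi(s)\le|h|^p+(p+2q|s|)|h|$. It gives $\psi_m(s)-\psi(s)\lesssim m^{-p/(2-p)}+s^2/m$. ∎

**Lemma 4.2.** *Let $c_j>0$, $m_j>g$ and $u_j\ne0$ for $j=1,\dots,k$. Let $\varepsilon>0$ and $0<\zeta\le1$. Put $\mu_j=c_ju_j^2$, $\mu=\sum\mu_j$ and $Z=\varepsilon+\sum\mu_jm_j$. Assume*

- (C1) *$\sum_jc_j\psi_{m_j}(tu_j)\le\varepsilon t^2$ for all $t$;*
- (C2) *$\sum_j\mu_jm_j\big(\tau-\frac q{q+m_j}\big)\le(1-\tau)\varepsilon$.*

*Then there is a problem with $k$ covariates, spectrum of $\Sigma$ in $(\tau,1/\tau)$, and a unique global minimizer, for which*
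$$\delta\le\frac{\varepsilon(1-\varepsilon/Z)+\zeta\max_j\mu_jm_j}{\mu}. \tag{4.1}$$
*If $\zeta=1$ and $c_j=c(m_j):=(q+m_j)^{p/(2-p)}$, all its weights equal one. In every case, and for every $\gamma>0$, there is also such a problem with $k+1$ covariates and the marginal weights (1.1).*

*Proof.* Put $d_j=c_j(q+m_j)$, $f_j=c_jm_ju_j$ and
$$A=\mathrm{diag}(d_j+\zeta f_j^2/Z)-ff^\top/Z.$$
Then
$$v^\top Av=q\sum c_jv_j^2+\min_t\Big\{\varepsilon t^2+\sum c_jm_j(v_j-tu_j)^2\Big\}+\frac\zeta Z\sum f_j^2v_j^2.$$
By (C1),
$$G(v)\ge\frac\zeta Z\sum f_j^2v_j^2. \tag{4.2}$$
At $v=u$ the minimum over $t$ equals $\varepsilon(1-\varepsilon/Z)$, and the last term is at most $\zeta\max\mu_jm_j$. This gives (4.1).

Condition (C2) is equivalent to $\sum f_j^2/d_j\le(1-\tau)Z$. By the Cauchy–Schwarz inequality,
$$\mathrm{diag}(\tau d_j+\zeta f_j^2/Z)\preceq A\preceq\mathrm{diag}(d_j+\zeta f_j^2/Z).$$
Since also $A_{jj}\le d_j$, we get $\tau\,\mathrm{diag}(A)\prec A\prec\tau^{-1}\mathrm{diag}(A)$. Now apply Lemma 2.2. If $\zeta=1$, then $A_{jj}=d_j$, and $c_j=c(m_j)$ gives $\omega_j=1$.

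To obtain marginal weights, let $a=X^\top y/n$ in the problem just built. For large $T$, put
$$r_j=\frac{\omega_j^{-1/\gamma}-a_j}T,\qquad \Sigma'=\begin{pmatrix}1&r^\top\\r&\Sigma\end{pmatrix},\qquad \hat\beta'=(T,\hat\beta).$$
Let $a_0>0$ solve $a_0=T+r^\top\hat\beta+\frac p2a_0^{-\gamma}T^{p-1}$. Then $a_0\to\infty$ as $T\to\infty$. Choose centered data, with $\lambda=n>k+1$, such that
$$X'^\top X'/n=\Sigma',\qquad X'^\top y'/n=(a_0,\omega_1^{-1/\gamma},\dots,\omega_k^{-1/\gamma}).$$
The marginal weights are $(a_0^{-\gamma},\omega_1,\dots,\omega_k)$, and $\hat\beta'$ satisfies (2.3). With $h=Tv_0$, the new function $G'$ satisfies
$$G'(v_0,v)\ge G(v)+(1-a_0^{-\gamma}T^{p-2})h^2+2h\sum_jr_j\hat\beta_jv_j.$$
Since $r\to0$, inequality (4.2) makes this positive for all $(h,v)\ne0$ once $T$ is large. The spectrum of $\Sigma'$ then also lies in $(\tau,1/\tau)$. Finally, $B$ is a principal submatrix of $B'$, so $\delta'\le\delta$. ∎

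### 4.1 Marginal Weights with $\tau\le p/2$

Given $\mu_j>0$ and $m_j>g$, take $u_j=R^{-j}$ and $c_j=\mu_jR^{2j}$. For each $t\ne0$ there is $i\in\{1,\dots,k\}$ such that $|tu_j|\ge R^{1/2}$ for $j<i$ and $|tu_j|\le R^{-1/2}$ for $j>i$. Apply Lemma 4.1(ii) for $j<i$, part (i) for $j=i$, and part (iii) for $j>i$. Since $qm_j/(q+m_j)\ge pg/2$, condition (C1) holds for large $R$ provided that
$$\varepsilon>g\max_i\Big\{\frac{m_i}{m_i-g}\mu_i-\frac p2\sum_{j<i}\mu_j\Big\}. \tag{4.3}$$

*Case $\tau<p/2$.* Choose $m_*>g$ with $q/(q+m_*)>\tau$. Set
$$m_j=m_*,\qquad \rho=\frac{p(m_*-g)}{2m_*},\qquad \mu_j=\rho(1+\rho)^{j-1}.$$
Every term in the maximum in (4.3) equals $p/2$, so $\varepsilon=1$ is allowed. The left side of (C2) is negative. For small $\zeta$, inequality (4.1) gives $\delta\le2/((1+\rho)^k-1)$. Thus $\mathcal K_\gamma(k+1,\tau)$ grows exponentially.

*Case $\tau=p/2$.* Set $\mu_j=j$, $m_j=g(1+4/(pj))$ and $\varepsilon=4k$. The $i$th term in (4.3) is $i+pi/4\le2k$. The $j$th term in (C2) is
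$$\mu_j\frac{m_j}{q+m_j}\cdot\frac p2(m_j-g)\le2g\le 2.$$
So both conditions hold. For small $\zeta$ we get $\delta\le8/k$, and hence $\mathcal K_\gamma(k+1,p/2)\ge qk/8$.

### 4.2 Equal Weights with $\tau\ne p/2$

Take $\zeta=1$. A *pair* $(m,u)$ means two coordinates with $m_j=m$, $c_j=c(m)$ and $u_j=\pm u$. It contributes $2c(m)\chi_m(tu)$ to (C1).

By Lemma 4.1, $\chi_{m_*}(s)\lesssim s^4$ for all $s$, and $\chi_{m_*}(s)\le0$ for large $|s|$. Summing a geometric series gives, uniformly in $L$,
$$\sum_{i=1}^L4^i\chi_{m_*}(2^{-i}s)\lesssim W(s). \tag{4.4}$$

*Case $\tau>p/2$.* Fix $m_*>g$, and take $4^i$ pairs $(m_*,2^{-i})$ for each $i=1,\dots,L$. Then $\mu=2c(m_*)L$. Choose $\varepsilon$ to give equality in (C2). It is a positive constant times $L$, so (4.4) gives (C1) for large $L$. Direct substitution shows that
$$\varepsilon(1-\varepsilon/Z)=\mu[\tau(q+m_*)-q].$$
Let $L\to\infty$ and then $m_*\downarrow g$. The bound (4.1) tends to $(1-p)(\tau-p/2)$. By Lemma 4.2 and Theorem 3.2(b), both $\mathcal K_0$ and $\mathcal K_\gamma$ tend to $2\tau/(2\tau-p)$.

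*Case $\tau<p/2$.* Fix $m_*>g$ with $q/(q+m_*)>\tau$. We spread the $|u_j|$ approximately like $j^{-1/z}$, to exploit the cancellation in (2.2). For real $N\ge1$, let
$$\mathcal U_N=\{(N/j)^{1/z}:j\in\mathbb Z,\ N<j\le2^zN\}.$$
We have
$$\int_N^{2^zN}\chi\big(s(N/x)^{1/z}\big)dx=zN[V(s)-2^zV(s/2)].$$
By Lemma 2.1(ii), the integrand has supremum norm and total variation $O(W(s))$. So the sum over integers differs from the integral by $O(W(s))$. Using Lemma 4.1(iii) and $W(s)\lesssim V(s/2)$, we find $C_1\ge1$ such that, for $m\ge m_*$,
$$\sum_{u\in\mathcal U_N}\chi_m(su)\le zN\Big\{V(s)-\big[1-C_1(N^{-1}+m^{-p/2})\big]2^zV(s/2)\Big\}. \tag{4.5}$$

**First group of coordinates.** Let $J$ be large. For $0\le i<J$, set
$$b_i=2+\min(i,J-i),\quad M_i=Mb_i^{4/p},\quad w_{i+1}=(1-b_i^{-2})w_i,\quad N_i=\frac{w_i2^{iz}}{c(M_i)}.$$
Since $\prod_{b\ge2}(1-b^{-2})=1/2$, we have $w_0/4\le w_i\le w_0$. Choose $M\ge m_*$ with $C_1M^{-p/2}\le1/2$. Then choose $w_0$ so that $N_i\ge2C_1b_i^2$ for all $i$. Since $b_i\le i+2$, both choices can be made independently of $J$.

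Take the pairs $(M_i,2^{-i}u)$ for $u\in\mathcal U_{N_i}$ and $0\le i<J$. Write $V_i(t)=2^{iz}V(2^{-i}t)$. By (4.5), their contribution to (C1) is at most
$$2z\sum_{i<J}[w_iV_i(t)-w_{i+1}V_{i+1}(t)]=2z[w_0V(t)-w_JV_J(t)].$$

**Second group of coordinates.** For $i=1,\dots,L$, add $4^i\lfloor\sigma2^{Jz}\rfloor$ pairs $(m_*,2^{-J-i})$. By (4.4), they contribute at most $2zw_JV_J(t)$ if $\sigma>0$ is small enough, independently of $J$ and $L$. The total is at most $2zw_0V(t)$. So (C1) holds with a constant $\varepsilon$.

**The eigenvalue condition.** The first group contributes to the left side of (C2) at most a constant times
$$\sum_{i<J}2^{i(1+p)}(2+J-i)^{4/p}\lesssim2^{J(1+p)}.$$
The second group has $\sum\mu_j\asymp L2^{J(1+p)}$, and it contributes a negative constant times this amount. A fixed large $L$ therefore ensures (C2).

There are $O(2^{Jz})$ coordinates. Also $\mu\gtrsim2^{J(1+p)}$, and $\max\mu_jm_j=O(1)$ because $c(M_i)M_i4^{-i}$ is bounded. By (4.1), $\delta\lesssim2^{-J(1+p)}$. Choose $J$ with $2^{Jz}\asymp k$ so that there are at most $k$ coordinates. This gives $\mathcal K_0(k,\tau)\gtrsim k^\alpha$.

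### 4.3 Equal Weights with $\tau=p/2$

Let $r$ be large. Put
$$\rho=\frac q{q+2g},\qquad \mu_h=\frac{\rho(1+\rho)^{h-1}}{(1+\rho)^r-1}\quad(1\le h\le r),\qquad \eta=\mu_1,\qquad R=\lceil1/\eta\rceil.$$
Then $\sum\mu_h=1$, and $\mu_i-\rho\sum_{h<i}\mu_h=\eta$ for every $i$.

Take $r$ blocks of coordinates, of sizes $N_h=R^{4h}$. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each block. Let $\xi$ be the unit vector equal to $(\mu_h/N_h)^{1/2}$ on block $h$. Define
$$Q=g(I-\Pi)+2g(\Pi-\xi\xi^\top)\succeq0.$$
We claim that, for all $v$,
$$\sum_j\psi(v_j)\le v^\top Qv+O(\eta)\|v\|^2. \tag{4.6}$$

Let $t=\|v\|>0$. Choose $i\in\{1,\dots,r\}$ with $\sqrt{N_h}\le t/R$ for $h<i$ and $\sqrt{N_h}\ge tR$ for $h>i$. Let $s_h$ be the mean of $v$ on block $h$, and put
$$x_h=\sqrt{N_h}\,s_h,\qquad Y_h=\sum_{j\in\text{block }h}[\psi(v_j)-g(v_j-s_h)^2].$$
There are three cases.

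- For $h=i$, the bound $\psi(v)\le gv^2$ gives $Y_i\le gx_i^2$.
- For $h<i$, the bound $\psi(v)\le1+pv-qv^2$ gives $Y_h\le-qx_h^2+N_h+t\sqrt{N_h}$. The last two terms sum to $O(\eta)t^2$ over $h<i$.
- For $h>i$, we have $|s_h|\le\eta$. Summing (2.1) with $s=s_h$ over the block gives $Y_h\le O(\eta)\sum_{j\in\text{block }h}v_j^2$.

With $a=\xi^\top v$, it follows that
$$\sum_j\psi(v_j)-v^\top Qv\le gx_i^2-q\sum_{h<i}x_h^2-2g\sum_h(x_h-a\sqrt{\mu_h})^2+O(\eta)t^2.$$
For fixed $a$, maximizing over each $x_h$ bounds the first three terms by
$$2ga^2\Big(\mu_i-\rho\sum_{h<i}\mu_h\Big)=2g\eta a^2\le2\eta t^2.$$
This proves (4.6).

Let $C_2\ge1$ exceed the constant in (4.6), and put $b=\frac2p(q+C_2\eta)$. Define
$$B=Q+(q+C_2\eta)I+\Delta,$$
where the diagonal matrix $\Delta$ is chosen to make every $B_{jj}$ equal to $b$. Since $|Q_{jj}-g|\le\eta$, we have $0\le\Delta_{jj}=O(\eta)$.

Apply Lemma 2.2 with $c_j=b^{p/(2-p)}$ and $A=b^{p/(2-p)}B$. By (4.6) the global minimizer is unique, and all weights equal one. The spectrum of $\Sigma=B/b$ lies in $[p/2,\,2-p/2+O(\eta)]\subset[p/2,2/p]$.

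Since $Q\xi=0$, we have $\delta=O(\eta)=O((1+\rho)^{-r})$. The number of covariates is $e^{O(r^2)}$. Hence $\log\mathcal K_0(k,p/2)\gtrsim\sqrt{\log k}$, which completes the proof of Theorem 3.1. ∎

## 5 Concluding Remarks

We have determined the worst-case local stability of the adaptive $L_p$ estimator, and with it the worst-case local rate of the reweighted $L_1$ algorithm. The examples extend to $l\gg n$: enlarge $n$ if necessary, and append columns orthogonal to $y$ and to the existing columns.

Theorem 3.2 also shows when the estimator is well behaved.

- The correlation matrix $(2^{-|i-j|})$ used in the simulations of [1] has smallest eigenvalue at least $1/3$. For a design with this matrix and $p=1/2$, part (b) gives $\kappa\le4$ for all weights.
- Clipping the weights to a bounded ratio restores the non-adaptive order $k^\alpha$, by part (c).
- If $\gamma=p$ and each selected $|\tilde\beta_j|$ is within a fixed factor of $|\hat\beta_j|$, part (c) gives $\kappa=O(k^\alpha)$ with no eigenvalue condition.

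These results are local and concern the worst case. They do not address jumps between minimizers or the sensitivity of the weights themselves. We have not determined the constants inside the $\Theta$ terms of Table 1.
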